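# On the Tariffs That Make Storage Control Certainty Equivalent

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask for which tariffs a battery can be operated optimally from a load forecast alone. The battery is lossless, each action is chosen before that period's demand is seen, and the forecast errors are i.i.d. The tariff is any convex Lipschitz function of the whole load profile that satisfies two nondegeneracy conditions. We prove a dichotomy. If the tariff is symmetric in the periods up to fixed offsets, one offline schedule is optimal among all feedback policies for every integrable error law. Otherwise, for every $k$, there are a battery, a forecast and two error laws with the same first $k$ moments such that no schedule is optimal under both. The two densities can be arbitrarily close to a given Gaussian. If the tariff contains a demand charge, the same conclusion holds for feedback policies. For such tariffs, optimal control therefore needs either no knowledge of the error law or more than any finite number of its moments.**

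## I. Introduction

Batteries behind the meter are commonly run by optimizing against a point forecast and repeating the optimization as data arrive. The classical justification is the certainty equivalence theorem of Simon and Theil [2], [3]; see also [4]. That theorem concerns quadratic costs. Electricity bills have bounded marginal prices, and they couple all periods through terms such as the monthly peak. Work on demand charges has accordingly relied on dynamic programming [5] and on stochastic model predictive control (MPC) [6], [7].

Yu, Qin and Rajagopal [1] found an unexpected exception. With a flat energy price, one demand charge and i.i.d. errors, a schedule computed from the forecast is optimal among all feedback policies, whatever the error law. This raises the question of how many other tariffs have the same property. One might hope to obtain more of them by letting the controller replan, by telling it the variance and skewness of the errors, or by asking for optimality only when the errors are nearly Gaussian.

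We answer this question for the storage model of [1] and for *regular* tariffs, which are the convex Lipschitz functions that are nondegenerate in the sense of Definition 1. Our results are as follows.

1. The conclusion of [1] holds for every tariff that is symmetric in the periods up to fixed offsets, and for no other regular tariff.
2. For regular tariffs that contain a demand charge, the three relaxations above add no further tariff, even when they are combined.
3. For tariffs built from energy prices and demand charges on time windows, with an all-hours demand rate exceeding every step in the energy price, the criterion can be read from the rate sheet. A single price step or a single on-peak window destroys certainty equivalence.

Sufficiency in the first result is a modest extension of [1] by classical majorization [10], [12]. Our main contribution is necessity.

Among earlier results on when certainty equivalence is exact, Chuang, Danielson and Borrelli [8] compute states at which it holds for a given constrained linear problem. Anand *et al.* [9] give necessary and sufficient conditions for optimality of MPC in terms of the true optimal value function. Neither identifies the costs that have the property. Schoot Uiterkamp [11] characterizes the feasible sets over which symmetric convex costs have a common minimizer. That result is deterministic and takes symmetry as given, whereas we derive symmetry from insensitivity to noise.

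Two of our tools have known antecedents. Lemma 3 is a local form of a completeness theorem of Hoeffding [13]. The link between stationary zeros of the heat flow, hyperplanes and odd reflection, used in Section III-D, is familiar from [14], [15].

### A. Organization

Section II formulates the problem. Section III proves the dichotomy. Section IV applies it to common tariffs and examines the assumptions. Section V concludes.

### B. Notation

The unit vectors of $\mathbb R^T$ are $e_1,\dots,e_T$, their sum is $\mathbf 1$, and $r_t:=e_t-e_{t+1}$. A permutation $\sigma$ acts on vectors by rearranging entries, and $\sum_\sigma$ runs over all $T!$ permutations. We write $\partial_v$ for the derivative in direction $v$ and $Z$ for a standard Gaussian vector.

## II. Problem Formulation

There are $T\ge2$ periods. The demand is $d_t=\widehat d_t+\epsilon_t$, where $\widehat d$ is a known forecast and the errors are i.i.d. with an integrable law $F$. The state of charge obeys $b_{t+1}=b_t+u_t\in[0,B]$, with $b_1$ and $b_{T+1}$ prescribed. As in [1], the action $u_t$ is chosen after $d_1,\dots,d_{t-1}$ have been observed. The metered load $x=d+u$ is

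$$x=m+\epsilon+\sum_{t=1}^{T-1}b_{t+1}r_t,\qquad m:=\widehat d-b_1e_1+b_{T+1}e_T. \tag{1}$$

An *instance* is thus a pair $(m,B)\in\mathbb R^T\times(0,\infty)$. A *policy* $\pi$ specifies each $b_{t+1}\in[0,B]$, $1\le t<T$, as a measurable function of $\epsilon_1,\dots,\epsilon_{t-1}$. A *schedule* is a policy whose levels are constants.

A *tariff* is a convex Lipschitz function $c:\mathbb R^T\to\mathbb R$. Put $J_F(\pi):=\mathbb E_F\,c(x)$, and let $J_F^\star$ be the infimum over all policies. The *regret* of $\pi$ under $F$ is $J_F(\pi)-J_F^\star$. The recession function of $c$ is $c_\infty(v):=\lim_{\lambda\to\infty}c(\lambda v)/\lambda$.

**Definition 1.** A tariff is *regular* if:

- (R1) $c_\infty(r_t)>0$ and $c_\infty(-r_t)>0$ for $1\le t<T$;
- (R2) $c_\infty(v)+c_\infty(-v)>0$ for every $v\ne0$ with $\mathbf 1\cdot v=0$.

Condition (R1) says that a large enough transfer of energy between adjacent periods raises the bill. Condition (R2) says that the bill is not affine along any direction that preserves total energy.

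**Definition 2.** A tariff is *symmetric up to offsets* if, for some $a\in\mathbb R^T$, the function $x\mapsto c(x+a)$ is invariant under permutations. It *contains a demand charge* if $c(x)-q\max(\zeta,x_1,\dots,x_T)$ is convex for some $q>0$ and $\zeta\in[-\infty,\infty)$.

The floor $\zeta$ represents a peak that has already been incurred. The usual demand charge has $\zeta=-\infty$.

**Definition 3.** A tariff is *certainty equivalent* on a class of error laws if, in every instance, one policy is optimal for all laws in the class. It is *non-adaptively* certainty equivalent if that policy can be chosen to be a schedule.

A controller that ignores $F$, such as MPC on the point forecast, can be optimal throughout a class only if the tariff is certainty equivalent on it.

Our necessity results use very small classes. Fix $k\ge1$ and $\eta\in(0,1)$. Fix a zero-mean law $F_0$ with an everywhere positive density $f_0$ and a finite $k$-th absolute moment, for example a Gaussian. Let $\mathcal N=\mathcal N(F_0,\eta,k)$ consist of the laws that have the same first $k$ moments as $F_0$ and a density $f$ with $|f/f_0-1|\le\eta$.

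## III. The Structure of Certainty Equivalent Tariffs

We first prove sufficiency. For necessity we argue by induction on $T$. We show that the loads at which the controller is indifferent to a transfer between the first two periods form a hyperplane. The marginal cost of that transfer is odd under reflection in this hyperplane. We then show that the reflection exchanges the first two periods, and that the offsets of later periods do not depend on the first load.

### A. Optimality of Flattening for Symmetric Tariffs

Given offsets $a$, the *flattening schedule* minimizes $\|z\|_2^2$, where $z=m-a+\sum_t b_{t+1}r_t$, over $[0,B]^{T-1}$. It is the taut string solution of [10] and depends continuously on $m-a$. It is characterized by

$$z_t>z_{t+1}\ \Rightarrow\ b_{t+1}=0,\qquad z_t<z_{t+1}\ \Rightarrow\ b_{t+1}=B. \tag{2}$$

**Theorem 1 (Sufficiency).** *If a tariff is symmetric up to offsets, the flattening schedule is optimal among all policies, in every instance and for every integrable $F$. This includes the deterministic problem.*

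*Proof.* Let $C$ be convex, symmetric and differentiable. Then $\partial_{r_t}C(z)$ is nonnegative when $z_t\ge z_{t+1}$ and nonpositive when $z_t\le z_{t+1}$. Hence (2) implies the optimality conditions for minimizing $C(z)$ over schedules. Gaussian smoothing and a limit remove the differentiability assumption for Lipschitz $C$. Taking $C(z)=\mathbb E\,c(z+a+\epsilon)$ shows that flattening is optimal among schedules.

Now use induction on $T$, the one-period case being trivial. Fix a policy and its first level $b_2$. Given $\epsilon_1$, the remaining tariff is symmetric up to the offsets $(a_2,\dots,a_T)$. Its flattening schedule is an optimal continuation and does not depend on $\epsilon_1$. So some schedule is at least as good as the policy. □

### B. Reduction to the First Period

From now on $c$ is regular and $\mathcal N$ is fixed. For an instance and $F,F'\in\mathcal N$, define

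$$\Delta:=\inf_\pi\,[J_F(\pi)+J_{F'}(\pi)]-J_F^\star-J_{F'}^\star .$$

Let $\Delta^0\ge\Delta$ be the same quantity with the displayed infimum restricted to schedules. We consider two conditions:

- **(P)** $\Delta=0$ for all instances and all $F,F'\in\mathcal N$;
- **(S)** $\Delta^0=0$ for all instances and all $F,F'\in\mathcal N$.

Clearly (S) implies (P). For $y\in\mathbb R$, let $c_y:=c(y,\cdot)$ be the tariff on the last $T-1$ periods. It is regular, and it contains a demand charge if $c$ does.

For any real $s$, let $Q_F(s)$ be the optimal expected cost when $b_2=s$ is imposed in (1). This function is convex, and by (R1) it tends to infinity as $|s|\to\infty$.

**Lemma 1.** *Assume* (P).

*(a) In every instance the functions $Q_F$, $F\in\mathcal N$, have a common minimizer over $\mathbb R$.*

*(b) Every $c_y$ satisfies* (P).

*(c) Under* (S), *every $c_y$ satisfies* (S). *Moreover, in each $(T-1)$-period instance, one schedule is optimal under $F_0$ for all the tariffs $c_y$.*

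*Proof.* Fix $F,F'\in\mathcal N$. Let $W(s)$ be the infimum of $J_F+J_{F'}$ over common continuations after $b_2=s$. Then $W$ is convex and $W\ge Q:=Q_F+Q_{F'}$. Translating $m$ along $r_1$ translates all these functions. So (P) gives

$$\min_I W=\min_I Q_F+\min_I Q_{F'}\quad\text{for every closed interval $I$ of length }B. \tag{3}$$

In particular, a minimizer of $W$ on $I$ minimizes both $Q_F$ and $Q_{F'}$ on $I$, and $W=Q$ at that point.

Suppose that the largest minimizer $s$ of $Q_F$ lies below every minimizer of $Q_{F'}$. Then the two functions have no common minimizer on $[s,s+B]$, contrary to (3). Thus the compact intervals $\operatorname{argmin}Q_F$ intersect pairwise, so they have a common point. This proves (a).

Let $[s_-,s_+]=\operatorname{argmin}Q$. If $s\ge s_+$, then $s$ is the only minimizer of $Q$ on $[s,s+B]$, so $W(s)=Q(s)$. The same holds for $s\le s_-$. Convexity of $W$ gives equality in between. In particular $W(0)=Q(0)$.

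Let $\Delta_y$ be the value of $\Delta$ for $c_y$ in the instance $((m_2,\dots,m_T),B)$. Conditioning on $\epsilon_1$ gives

$$0=W(0)-Q(0)\ge\int\min(f(e),f'(e))\,\Delta_{m_1+e}\,de,$$

where $f,f'$ are the two densities. They are positive and $\Delta_y$ is continuous in $y$. Hence $\Delta_y=0$ for all $y$, which proves (b).

For (c), restrict the continuations in $W$ to schedules. The same argument gives $W(0)=Q(0)$. A schedule attaining $W(0)$ is then optimal for $c_y$ under $F$ and $F'$ for almost every $y$, and by continuity for every $y$. □

**Standing assumption.** Through Lemma 10, we assume (P) and the induction hypothesis that every $c_y$ is symmetric up to offsets $a(y)=(a_2(y),\dots,a_T(y))$.

For $2\le t<T$ put $\delta_t(y):=a_t(y)-a_{t+1}(y)$. On every line with direction $r_t$, the tariff is even about the point where

$$x_t-x_{t+1}=\delta_t(x_1). \tag{4}$$

By (R1) this center of symmetry is unique.

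**Lemma 2.** *Each $\delta_t$ is Lipschitz. There are $L_i\to\infty$ and $\ell\in[-\infty,\infty]$ such that $\delta_t(L_i+e)\to\ell$ uniformly for bounded $e$. Under* (S), *each $\delta_t$ is constant.*

*Proof.* By (4), $c(ye_1-Lr_t)=c(ye_1+(L+\delta_t(y))r_t)$. Therefore

$$c_\infty(r_t)\,\delta_t(y)=\lim_{L\to\infty}\,[c(ye_1-Lr_t)-c(ye_1+Lr_t)].$$

Both terms are convex in $y$ with a Lipschitz constant independent of $L$. Subtract their values at $y=0$ and apply the Arzelà–Ascoli theorem. This shows that $\delta_t$ is a difference of two convex Lipschitz functions.

Consequently there is a $\rho$ with $\delta_t(L+e)-\delta_t(L)\to\rho e$ as $L\to\infty$, uniformly for bounded $e$. If $\rho\ne0$, then $\delta_t(L)\to\pm\infty$. If $\rho=0$, choose $L_i$ along which $\delta_t(L_i)$ converges in $[-\infty,\infty]$.

Now assume (S). By (R2) and positivity of $f_0$, the expected cost of a schedule under $c_y$ and $F_0$ is strictly convex. By Theorem 1 and Lemma 1(c), all the $c_y$ therefore have the same flattening schedule. Fix $y$ and take the instance in which the levels $b\equiv B/2$ produce the mean load $a(y)$. This schedule is flattening for $c_y$, hence for every $c_{y'}$. By (2), the entries of $a(y)-a(y')$ are all equal. □

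### C. Irrelevance of Moments

The next lemma removes both the moment constraints and the closeness to $F_0$.

**Lemma 3.** *Let $\phi:\mathbb R^T\to\mathbb R$ be bounded and measurable, with $\mathbb E_F\,\phi(\epsilon)=0$ for all $F\in\mathcal N$. Then $\sum_\sigma\phi(\sigma v)=0$ for almost every $v$. In particular, $\mathbb E_F\,\phi(\epsilon)=0$ for every $F$ with a density.*

*Proof.* The map $P(f):=\int\phi(v)\prod_tf(v_t)\,dv$ is a continuous homogeneous polynomial on $L^1(\mathbb R)$. Let $M$ be the space of functions $\psi f_0$ with $\psi$ bounded and $\int e^j\psi(e)f_0(e)\,de=0$ for $0\le j\le k$. For $f\in M$, the polynomial $\theta\mapsto P(f_0+\theta f)$ vanishes near zero, hence identically.

Suppose $w\in L^\infty$ annihilates $M$. Then $\psi\mapsto\int w\psi f_0$ is a linear combination of the $k+1$ constraint functionals. So $w$ agrees almost everywhere with a polynomial, and being bounded it is constant. By the Hahn–Banach theorem, $M$ is dense in $\{f:\int f=0\}$.

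It follows that $P(f)=0$ whenever $\int f=1$. By homogeneity and continuity, $P\equiv0$. Polarization shows that $\sum_\sigma\phi(\sigma v)$ integrates to zero against every product $\prod_tf_t(v_t)$ of integrable functions. □

Let $g:=\partial_{r_1}c$. This bounded function, defined almost everywhere, is the marginal cost of carrying energy from the first period to the second.

In a given instance, let $s^\star$ be a common minimizer from Lemma 1(a), and put $X:=m+s^\star r_1$. Define

$$h(e):=\sum_{t=2}^{T-1}b_{t+1}(e)\,r_t,$$

where $b(e)$ is the flattening schedule of $c_{X_1+e}$ in the instance $((X_2,\dots,X_T),B)$. The map $h$ is continuous by Lemma 2, and it does not depend on $F$.

**Lemma 4.** *For almost every $v\in\mathbb R^T$,*

$$\sum_\sigma g\big(X+\sigma v+h((\sigma v)_1)\big)=0. \tag{5}$$

*Proof.* Let $F\in\mathcal N$. The function $s\mapsto\mathbb E_F\,c(X+sr_1+\epsilon+h(\epsilon_1))$ is at least $Q_F(s^\star+s)$. By Theorem 1, equality holds at $s=0$. So the function is minimized at $s=0$.

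The first entry of $h$ is zero, so $\epsilon+h(\epsilon_1)$ has a density. We may therefore differentiate under the expectation, which gives $\mathbb E_F\,g(X+\epsilon+h(\epsilon_1))=0$. Apply Lemma 3. □

### D. The Indifference Surface Is a Mirror

For $F$ with a density, put $G_F(x):=\mathbb E_F\,g(x+\epsilon)$. This function is uniformly continuous. Write $G_\lambda(x):=\mathbb E\,g(x+\lambda Z)$, and define

$$\Gamma:=\{x:G_1(x)=0\},\qquad A:=\mathbb E\,[c_\infty(Z)(ZZ^\top-\mathrm{Id})],\qquad n:=Ar_1 .$$

The matrix $A$ is the Hessian at zero of $x\mapsto\mathbb E\,c_\infty(x+Z)$. Thus $v^\top Av$ is the integral of a Gaussian density against the nonnegative measure $\partial_v^2c_\infty$. By (R2), $A$ is positive definite on $\mathbf 1^\perp$. In particular $n\cdot r_1>0$.

**Lemma 5.** *The set $\Gamma$ is a hyperplane with normal $n$, and $n\cdot\mathbf 1=0$. For every $x\in\Gamma$,*

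$$\sum_\sigma g(x+\sigma v)=0\quad\text{for almost every }v. \tag{6}$$

*If $B\to0$ and $m\to x\in\Gamma$, then $X\to x$.*

*Proof.* By (R1), the nonnegative measure $\partial_{r_1}^2c$ is nonzero, so $\partial_{r_1}G_1>0$ everywhere. Along each line with direction $r_1$, the function $G_1$ increases from $-c_\infty(-r_1)<0$ to $c_\infty(r_1)>0$. Hence $\Gamma$ is a smooth graph over $r_1^\perp$.

Let $B\to0$ and $m\to x\in\Gamma$. Then $h\to0$ uniformly. By (5) and continuity of translation in $L^1$, we have $G_F(X)\to0$ for every $F$ with a density. For the standard Gaussian this forces $s^\star\to0$, so $X\to x$. It follows that $G_F(x)=0$ for every $F$ with a density. Lemma 3 now gives (6).

Each $G_\lambda$ vanishes on $\Gamma$, so its gradient at $x\in\Gamma$ is normal to $\Gamma$. Gaussian integration by parts and dominated convergence give

$$\lambda\nabla G_\lambda(x)=\mathbb E\Big[\frac{c(x+\lambda Z)}{\lambda}\,(ZZ^\top-\mathrm{Id})\Big]r_1\ \longrightarrow\ n\qquad(\lambda\to\infty).$$

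So $n$ is normal to $\Gamma$ at every point, and the graph $\Gamma$ is a hyperplane. Finally, taking $F$ Gaussian with variance one and mean $\mu$ shows that $x+\mu\mathbf 1\in\Gamma$. Hence $n\cdot\mathbf 1=0$. □

Let $S$ be the orthogonal reflection in $\Gamma$, and let $S_0$ be its linear part. Call a function $\phi$ *odd* if $\phi\circ S=-\phi$ almost everywhere.

**Lemma 6.** *The function $g$ is odd, and so is $P(\partial)G_1$ for every symmetric polynomial $P$. If $n$ is a multiple of $r_1$, then $c\circ S=c$.*

*Proof.* Let $\phi$ be one of these bounded functions, and put $u(x,\tau):=\mathbb E\,\phi(x+\sqrt\tau Z)$. Then $u(x,\tau)=\int g(x+v)\chi(v)\,dv$ for an integrable, permutation invariant kernel $\chi$. By (6), $u$ vanishes on $\Gamma$ for all $\tau>0$.

The function $U(x,\tau):=u(x,\tau)+u(Sx,\tau)$ solves the heat equation and vanishes on $\Gamma$. Its normal derivatives of odd order vanish on $\Gamma$ by symmetry. The heat equation expresses those of even order through time and tangential derivatives, so they vanish too. Since $U$ is real analytic in $x$, it is identically zero. Letting $\tau\to0$ shows that $\phi$ is odd.

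If $n$ is a multiple of $r_1$, then $g$ is a multiple of the normal derivative of $c$. Integrating along normal lines gives $c\circ S=c$. □

When $n$ is a multiple of $r_1$, we have $\Gamma=\{x_1-x_2=\delta_1\}$ for a constant $\delta_1$. Then $S$ exchanges $x_1$ and $x_2+\delta_1$. It therefore remains to prove that $n$ is a multiple of $r_1$ and that $\delta_2,\dots,\delta_{T-1}$ are constant.

### E. Identifying the Mirror for Non-Adaptive Control

Under (S), the offsets are constant by Lemma 2. To identify $n$ we use the *spectrum* $\operatorname{sp}\phi$, which is the support of the distributional Fourier transform of $\phi$.

We need one standard fact: a bounded function with spectrum in $v^\perp$ is constant along $v$. Indeed, after convolution with a Schwartz kernel of compact spectrum, it is annihilated by a power of $\partial_v$. It is then a bounded polynomial on each line with direction $v$.

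**Lemma 7.** *If $\delta_2,\dots,\delta_{T-1}$ are constant, then $n$ is a multiple of $r_1$.*

*Proof.* For $T=2$ this follows from $n\cdot\mathbf 1=0$. Let $T\ge3$, and translate $c$ so that it is symmetric in $x_2,\dots,x_T$. The matrix $A$ commutes with the permutations of these coordinates. Hence

$$n=(\alpha,\beta,\gamma,\dots,\gamma),\qquad \alpha+\beta+(T-2)\gamma=0 .$$

Let $\bar r$ be the average of the vectors $e_1-e_j$, $j\ge2$. The symmetry of $A$ gives

$$\frac{T\alpha}{T-1}=\bar r\cdot n=\bar r^\top A\bar r>0,\qquad \gamma-\beta=\tfrac12\,r_2^\top Ar_2>0 .$$

We must show that $\gamma=0$, so suppose otherwise. Then $n$ has no zero entry, and exactly one entry differs in sign from all the others. This *exceptional* entry is the first if $\gamma<0$ and the second if $\gamma>0$.

*Step 1: For every $\xi\in\operatorname{sp}g$, the vector $S_0\xi$ is a rearrangement of $\xi$.*

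Let $P$ be a symmetric polynomial. Since $G_1$ is odd, the chain rule gives $(P(\partial)G_1)\circ S=-(P\circ S_0)(\partial)G_1$. Since $P(\partial)G_1$ is also odd,

$$(P-P\circ S_0)(\partial)\,G_1=0 .$$

We have $\operatorname{sp}G_1=\operatorname{sp}g$. Taking for $P$ each of the power sums proves the claim.

*Step 2: If $\xi\in\operatorname{sp}g$ and $n\cdot\xi=0$, then $\xi\in\mathbb R\mathbf 1$.*

By Step 1, $\operatorname{sp}g$ lies in the union of the subspaces $V_\sigma:=\{\xi:S_0\xi=\sigma\xi\}$. Suppose $V_\sigma\not\subset n^\perp$. Then $\xi-\sigma\xi$ is a nonzero multiple of $n$ for some $\xi$, so the entries of $n$ sum to zero on each cycle of $\sigma$. Every cycle must then contain the exceptional entry. Thus $\sigma$ is a single cycle, and $V_\sigma\cap n^\perp=\mathbb R\mathbf 1$.

Now let $\xi^0\in n^\perp\setminus\mathbb R\mathbf 1$. By what we have just shown, a small ball about $\xi^0$ meets $\operatorname{sp}g$ only inside $n^\perp$. Let $\widehat\chi$ be a smooth radial bump on this ball, equal to one near $\xi^0$. Then $g*\chi$ is bounded and odd, and its spectrum lies in $n^\perp$. It is therefore constant along $n$, and hence zero. So $\xi^0\notin\operatorname{sp}g$.

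*Step 3: Contradiction.*

Put $\Omega:=\operatorname{sp}c\setminus\mathbb R\mathbf 1$. This set is nonempty, since otherwise $g$ would be constant along $r_1$, contrary to (R1). Let $n^{(j)}$ be $n$ with entries $2$ and $j$ exchanged.

Take $\xi\in\Omega$ and any $j$ with $\xi_j\ne\xi_1$. Then $\xi\in\operatorname{sp}(\partial_{e_1-e_j}c)$. Apply oddness and Steps 1 and 2 with coordinates $2$ and $j$ exchanged. They show that

$$\xi':=\xi-\tau_jn^{(j)},\qquad \tau_j:=2\,n^{(j)}\!\cdot\xi/\|n\|^2\ne0,$$

is a rearrangement of $\xi$ and belongs to $\Omega$.

In passing from $\xi$ to $\xi'$, the exceptional coordinate moves strictly one way and all the others move strictly the other way. If the others move up, none of them can hold the maximum of $\xi$ or the minimum of $\xi'$. The opposite case is symmetric. So the largest and the smallest entry of $\xi$ each occur exactly once, and the exceptional coordinate moves from one of these extremes to the other.

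- *Case $\gamma<0$.* The exceptional coordinate is the first. Thus $\xi_1$ is an extreme that occurs once, and the argument applies to every $j\ge2$. The number $\tau_j\alpha=\xi_1-\xi_1'$ is the signed difference of the extremes, so it does not depend on $j$. But $(n^{(i)}-n^{(j)})\cdot\xi=(\beta-\gamma)(\xi_i-\xi_j)$. Hence $\xi_2=\dots=\xi_T$, and the other extreme occurs more than once. This is a contradiction.

- *Case $\gamma>0$.* The exceptional coordinate is $j$, so every entry different from $\xi_1$ is an extreme. The entry $\xi_1$ is not an extreme, since otherwise the remaining $T-1\ge2$ entries would all equal the other extreme. Thus, for every vector in $\Omega$, the first entry is its only non-extreme value. Applying this to $\xi$ and $\xi'$ gives $\xi_1'=\xi_1$, which contradicts $\tau_j\alpha\ne0$. □

### F. Identifying the Mirror and the Offsets for Feedback Control

Under (P) alone, the offsets could depend on the first load, and a feedback policy could track them. We exclude this when $c$ contains a demand charge. The demand charge puts jumps into $g$, and these jumps must cancel in (5) and (6).

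Let $K_{ij}$ be the set of loads at which $x_i=x_j$ and this common value exceeds $\zeta$ and all other entries.

**Lemma 8.** *Suppose $c$ contains a demand charge. There is a countable set $D\subset\mathbb R$ with the following property. Let $z\in\mathbb R^T$ and $u\in\mathbb R$, and let $\sigma$ send the entries $v_l,v_{l'}$, $l\ne l'$, to positions $i,j$. Differentiate $v\mapsto g(z+\sigma v)$ in direction $e_l-e_{l'}$, and restrict the resulting measure to $\{v_l-v_{l'}=u\}$. The result equals $(e_i-e_j)\cdot r_1$ times a nonnegative measure $\mu$, and:*

*(a) $\mu=0$ unless $z_i-z_j+u\in D$;*

*(b) if $z_i-z_j+u=0$, then $\mu$ gives positive mass to every open set containing a $v$ with $z+\sigma v\in K_{ij}$.*

*Proof.* The distributional Hessian of a convex function is a positive semidefinite matrix of Radon measures [16, Ch. 6]. Let $H$ be a hyperplane with normal $\nu=e_i-e_j$, and let $w$ be tangent to $H$. By Fubini's theorem, $\partial_w^2c$ gives no mass to $H$, because $H$ is a null set of lines with direction $w$. Positive semidefiniteness then shows that the Hessian restricted to $H$ is $\nu\nu^\top\mu_H$ with $\mu_H\ge0$. So $\partial_\nu g$ restricted to $H$ is $2(\nu\cdot r_1)\mu_H$.

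Only countably many parallel hyperplanes carry mass. Let $D$ collect the values of $x_i-x_j$ on them, over all ordered pairs $i\ne j$. This gives (a).

Near a point of $K_{ij}$, the tariff is $q\max(x_i,x_j)$ plus a convex function. There $\mu_H$ dominates a positive multiple of surface measure. This gives (b). □

**Lemma 9.** *If $c$ contains a demand charge, then $n$ is a multiple of $r_1$, and $\delta_t$ is constant for $t\ge3$.*

*Proof.* Call a pair $(i,j)$ *positive* if $(e_i-e_j)\cdot r_1>0$. Fix a positive pair and $x\in\Gamma$. Differentiate (6) in direction $e_1-e_2$, and restrict to the hyperplane $v_1-v_2=x_j-x_i$.

By Lemma 8(b), the terms that send $v_1,v_2$ to positions $i,j$ contribute a nonzero positive measure. Some other term must therefore contribute a negative one. By Lemma 8(a), there is a positive pair $(i',j')$ with

$$(x_{j'}-x_{i'})+(x_j-x_i)\in D .$$

This holds for each $x\in\Gamma$, so $\Gamma$ is covered by countably many hyperplanes. It must coincide with one of them. Since $n\cdot r_1>0$, it follows that $n$ is a positive multiple of $(e_i-e_j)+(e_{i'}-e_{j'})$ for some positive pair $(i',j')$.

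Let $t\ge3$. The choice $(i,j)=(t,2)$ gives $n_t\ge0$, and the choice $(i,j)=(1,t)$ gives $n_t\le0$. As $n\cdot\mathbf 1=0$, the vector $n$ is a multiple of $r_1$.

By Lemma 6, $c$ is now invariant under the exchange of $x_1$ and $x_2+\delta_1$. For $t\ge3$, uniqueness of the center in (4) gives $\delta_t(x_1)=\delta_t(x_2+\delta_1)$ for all $x_1,x_2$. So $\delta_t$ is constant. □

The last offset requires the feedback term in (5).

**Lemma 10.** *If $T\ge3$ and $c$ contains a demand charge, then $\delta_2$ is constant.*

*Proof.* Suppose not. Take $L_i$ and $\ell$ from Lemma 2, and choose $y_0$ with $\delta_2(y_0)\ne\ell$. By Lemma 9, membership in $\Gamma$ constrains only $x_1-x_2$. So we can choose $x\in\Gamma$ such that $x_2-x_3$ lies strictly between $\ell$ and $\delta_2(y_0)$, and $x_t-x_{t+1}>\delta_t$ for $t\ge3$.

Put $R:=\|x\|_\infty+3$ and $I:=(L-R,L+R)$, where $L$ is a large member of the sequence $L_i$. Let $I'$ be a small open interval about $y_0-x_1$. We choose them so that $I$ and $I'$ are disjoint and $L>\max(\zeta,y_0)$. We also arrange that $x_2-x_3-\delta_2(x_1+e)$ has one strict sign on the closure of $I$ and the opposite strict sign on the closure of $I'$.

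If $B$ is small and $X$ is close to $x$, then (2) determines $h$ on both intervals. It equals $0$ on one of them and $Br_2$ on the other. Let $h_I$ be the value on $I$, and take $m:=x-h_I$. By Lemma 5, $X\to x$ as $B\to0$, so this description applies for all small $B$. With $\theta=\pm B$,

$$X+h(e)=\begin{cases}x+s^\star r_1,&e\in I,\\ x+s^\star r_1+\theta r_2,&e\in I',\end{cases}\qquad s^\star\to0 .$$

We claim that $s^\star=0$ for small $B$. Let $F$ be uniform on $I$. Then $G_F(x+s^\star r_1)=0$ by (5), and $G_F(x)=0$ by (6). For $|s|\le1$, the open cube $x+sr_1+I^T$ contains $(L+1,L+1,L,\dots,L)\in K_{12}$. By Lemma 8(b), it has positive mass under $\partial_{r_1}^2c$. So $s\mapsto G_F(x+sr_1)$ is strictly increasing on $[-1,1]$, which proves the claim.

Put $x':=x+\theta r_2$, and subtract (6) from (5) on $I'\times I^{T-1}$. All terms with $(\sigma v)_1\in I$ cancel. What remains is

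$$\sum_{\sigma:\ \sigma(1)=1}\big[g(x'+\sigma v)-g(x+\sigma v)\big]=0\quad\text{a.e. on }I'\times I^{T-1}. \tag{7}$$

Differentiate (7) in direction $e_2-e_3$, and restrict to $v_2-v_3=u$, where $u:=x_3'-x_2'=x_3-x_2-2\theta$.

The set $x'+I'\times I^{T-1}$ contains $(y_0,L+1,L+1,L,\dots,L)\in K_{23}$, and $(e_2-e_3)\cdot r_1=-1$. So the term $g(x'+v)$ contributes a nonzero negative measure. By Lemma 8, a positive contribution is possible only if, for some $j\ge3$,

$$x_j'-x_2'+u\in D\qquad\text{or}\qquad x_2-x_j+u\in D .$$

The first expression is a constant minus $3\theta$ or $4\theta$. The second is a constant minus $2\theta$. The constants do not depend on $B$, and $D$ is countable. We can therefore choose an arbitrarily small $B$ for which none of these expressions lies in $D$. This contradicts (7). □

### G. The Dichotomy

**Theorem 2 (Necessity).** *Let $c$ be a regular tariff that is not symmetric up to offsets. Let $\mathcal N=\mathcal N(F_0,\eta,k)$ be any class as in Section II.*

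*(a) There are an instance, laws $F,F'\in\mathcal N$ and $\kappa>0$ such that every schedule has regret at least $\kappa$ under $F$ or under $F'$.*

*(b) If $c$ contains a demand charge, these can be chosen so that every policy has regret at least $\kappa$ under $F$ or under $F'$.*

*Proof.* We show by induction on $T$ that a regular tariff is symmetric up to offsets if it satisfies (S), or if it satisfies (P) and contains a demand charge. The theorem then follows with $\kappa=\Delta^0/2$ in (a) and $\kappa=\Delta/2$ in (b).

A one-period tariff is trivially symmetric. For $T\ge2$, Lemma 1 and the induction hypothesis show that every $c_y$ is symmetric up to offsets. So the standing assumption holds. The vector $n$ is then a multiple of $r_1$, and $\delta_2,\dots,\delta_{T-1}$ are constant. This follows from Lemmas 2 and 7 in the first case, and from Lemmas 9 and 10 in the second.

Choose $a$ with $a_t-a_{t+1}=\delta_t$ for $1\le t<T$. By Lemma 6 and (4), the function $c(\cdot+a)$ is invariant under all adjacent transpositions. It is therefore symmetric. □

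**Corollary 1.** *For a regular tariff, the following are equivalent:*

1. *it is symmetric up to offsets;*
2. *it is non-adaptively certainty equivalent on the class of all integrable laws;*
3. *it is non-adaptively certainty equivalent on some class $\mathcal N(F_0,\eta,k)$.*

*If the tariff contains a demand charge, these are also equivalent to certainty equivalence, with feedback allowed, on some class $\mathcal N(F_0,\eta,k)$.*

## IV. Consequences for Tariffs

Theorem 1 covers a flat energy price combined with any of the following:

- a charge on the average of the several highest loads;
- an increasing convex Lipschitz charge on the peak;
- a ratchet at a known level;
- a constant export price below the import price.

For all of these, MPC that breaks ties by flattening is optimal, and it never changes its plan.

Theorem 2(b) applies to every controller that uses the error law only through finitely many moments. This includes deterministic MPC, MPC with variance-based safety margins, and policies optimized for a fitted Gaussian. Under a regular tariff that contains a demand charge and is not symmetric up to offsets, each of them is strictly suboptimal in some instance with nearly Gaussian errors. This remains true if the controller also learns from the errors it observes during the horizon.

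For the usual rate structures the criterion is explicit.

**Corollary 2.** *Let*

$$c(x)=\sum_tp_tx_t+\sum_{|W|\ge2}q_W\max_{t\in W}x_t,$$

*where $W$ ranges over subsets of $\{1,\dots,T\}$ and all $q_W\ge0$. Suppose that the all-hours rate $q_{\{1,\dots,T\}}$ exceeds $\max_t|p_t-p_{t+1}|$. Then $c$ is certainty equivalent on a class $\mathcal N$ if and only if $p_t$ is constant and $q_W$ depends only on $|W|$.*

*Proof.* The tariff contains a demand charge, which implies (R2). Also $c_\infty=c$ and $c(\pm r_t)\ge q_{\{1,\dots,T\}}-|p_t-p_{t+1}|>0$, so it is regular. Translation does not change $c_\infty$, so $c$ is symmetric up to offsets exactly when it is symmetric.

Write $q_{\{t\}}=p_t$. At $x=-\sum_{t\in U}e_t$ the tariff equals $-\sum_{\emptyset\ne W\subseteq U}q_W$. By Möbius inversion, $c$ determines its rates. Hence $c$ is symmetric exactly when its rates are. Apply Corollary 1. □

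These tariffs are positively homogeneous. If one of them fails the criterion, scaling the instance and the errors of Theorem 2(b) by $\lambda$ scales the regret bound to $\kappa\lambda$. Along this family of instances, the loss is of first order in the size of the errors.

The Lipschitz condition, (R1) and (R2) are each needed in Theorem 2(a). Each cost below is non-adaptively certainty equivalent without being symmetric up to offsets.

- **Without the Lipschitz condition.** Take $c=\sum_tw_tx_t^2$ with unequal positive weights, and zero-mean errors of finite variance. The errors add only a constant to the expected cost, and Jensen's inequality shows that feedback does not help. This is the mechanism of [2], [3].
- **Without (R1).** Take $T=2$ and $c=p_1x_1+p_2x_2+q\max(x_1,x_2)$ with $p_1-p_2\ge q>0$. Then $b_2=0$ is optimal for every realization.
- **Without (R2).** Take $T=3$ and $c=|x_2-x_3|$. Since $\epsilon_2-\epsilon_3$ has a symmetric law, it is always optimal to make the planned difference as small as possible.

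## V. Conclusion

In the storage model of [1], symmetry up to offsets is the only source of non-adaptive certainty equivalence among regular convex tariffs. When the tariff contains a demand charge, this remains true after allowing feedback, knowledge of finitely many moments, and errors arbitrarily close to a Gaussian.

We have not determined whether Theorem 2(b) holds for regular tariffs without a demand charge. Our necessity results also do not address lossy storage, or controllers that see the current demand before acting.
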